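# NEARLY OPTIMAL SEARCH FOR ONE OF MANY KINDS OF OBJECTS

Claude

*Autonomous unpublished manuscript*

Objects of $n$ kinds are hidden in $m$ boxes with arbitrary search costs. Each kind has its own multinomial location probabilities and its own positive detection probabilities. The numbers of objects of the several kinds are independent with a common distribution $\mathbf p$, whose generating function can be evaluated in polynomial time. The expected cost of finding at least one object is to be minimized. For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm comes within a factor $e+\varepsilon$ of the minimum. The factor is $1+\varepsilon$ if $\mathbf p$ obeys the weak law of large numbers with some norming, and in particular if $\mathbf p$ has finite mean. Under a logarithmic moment condition and stated complexity hypotheses, both results are sharp: the weak law is necessary for factors arbitrarily close to 1, and $e$ is best possible when $\mathbf p$ has a slowly varying tail.

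*Key words and phrases.* Discrete sequential search, approximation scheme, relative stability, min-sum set cover.

**1. Introduction and summary.** Let $N_i$ objects of kind $i$, for $i=1,\dots,n$, be hidden in $m$ boxes. The $N_i$ are independent, each with distribution $\mathbf p=(p_1,p_2,\dots)$. Independently of all other objects, an object of kind $i$ lies in box $k$ with probability $\pi_{ik}$. A search of box $k$ costs $c_k>0$ and finds each object of kind $i$ there, independently, with probability $\alpha_{ik}\in(0,1]$. Boxes may be searched repeatedly, and searching stops when something is found.

Write $h_{\mathbf p}(x)=1-\sum_\nu p_\nu(1-x)^\nu$. If box $k$ is searched $u_k$ times, the probability of finding nothing is

$$V(\mathbf u)=\prod_i\,[1-h_{\mathbf p}(x_i(\mathbf u))],\qquad x_i(\mathbf u)=\sum_k\pi_{ik}[1-(1-\alpha_{ik})^{u_k}].\tag{1.1}$$

For a searching sequence $\mathbf s$, let $\mathbf s[t]$ count the searches of each box completed within total cost $t$. The *risk*, or expected total cost, of $\mathbf s$ is $r(\mathbf s)=\int_0^\infty V(\mathbf s[t])\,dt$. Its infimum is denoted by $r^*$.

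Smith and Kimeldorf (1975) treated $n=1$. They showed that, for $m\ge3$, an optimal search can always be found by comparing one index per box if and only if $\mathbf p$ is positive-Poisson. Assaf and Zamir (1987) studied two boxes and continuous search. For $n=1$ and perfect detection the problem is one of scheduling with a nonlinear cost, for which Megow and Verschae (2018) give an approximation scheme. The case of one object of each kind, equal costs and perfect detection is the "Yellow Pages" paging problem of Bar-Noy and Malewicz (2004), without a limit on the number of rounds. Epstein and Levin (2008) give a scheme for the companion problem of finding all objects in boundedly many rounds.

For the full model, the best earlier guarantee known to us is that searching the most inviting box has risk at most $4r^*$; see Feige, Lovász and Tetali (2004) and Streeter and Golovin (2008). That bound allows arbitrary dependence among the objects, and in that generality it is NP-hard to improve. Ghuge, Moondra and Singh (2026) obtain the factor 2 under a negative dependence hypothesis. We know of no earlier approximation scheme for unboundedly many kinds, even in the Yellow Pages problem.

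We regard $\mathbf p$ as fixed, and $m$, $n$ and the rational numbers $c_k,\pi_{ik},\alpha_{ik}$ as the input. Throughout, we assume that $h_{\mathbf p}(x)$ can be computed to $l$ binary places in time polynomial in $l$ and the length of $x$. An algorithm outputs a finite list of runs of searches, with lengths written in binary, to be followed by cyclic search of all boxes. Let $\kappa(\mathbf p)$ be the infimum of the $\rho$ for which some randomized polynomial-time algorithm achieves $E\,r(\mathbf s)\le\rho r^*$ on every input. We say that $\mathbf p$ *has an approximation scheme* if $\kappa(\mathbf p)=1$. Since exact simple rules are so rare, we ask (a) which distributions have an approximation scheme, and (b) how large $\kappa(\mathbf p)$ can be.

The distribution $\mathbf p$ is *relatively stable* if $(N_1+\dots+N_n)/b_n\to1$ in probability for some constants $b_n$. Our lower bounds use the condition

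$$E(\log N_1)^\beta<\infty\quad\text{for some }\beta>0.\tag{1.2}$$

They also use either $\mathrm{NP}\ne\mathrm{RP}$ or the following stronger hypothesis.

(H) No family of polynomial-size circuits decides satisfiability of all formulas of length at most $\ell$ for infinitely many $\ell$.

Section 2 reduces the search to a finite problem. Section 3 shows that every relatively stable $\mathbf p$ has an approximation scheme and that, given (1.2) and (H), no other $\mathbf p$ has one. Section 4 shows that $\kappa(\mathbf p)\le e$ for every $\mathbf p$. Given (1.2) and $\mathrm{NP}\neq\mathrm{RP}$, equality holds whenever $P(N_1>t)$ is slowly varying. The degrees of our polynomials grow very rapidly with $1/\varepsilon$, and no claim of practical efficiency is made.

Several tools are borrowed. Shifted geometric time windows are due to Sitters (2021); see also Nielsen, Rohwedder and Schewior (2025). Section 4 uses the continuous greedy method of Calinescu, Chekuri, Pál and Vondrák (2011), with several objectives as in Chekuri, Vondrák and Zenklusen (2010). It also uses the kernel $1/t$ and the rounding of Bansal, Batra, Farhadi and Tetali (2020). The use of copies of a covering problem on many scales follows Feige, Lovász and Tetali.

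**2. Reduction to a finite problem.** After unsuccessful searches $\mathbf u$, the kinds remain independent and multinomially hidden. The distribution of $N_i$ becomes $\mathbf p^z$, proportional to $p_\nu z^\nu$, where $z=1-x_i(\mathbf u)$. Let $\mathcal H$ consist of the functions $h_{\mathbf p^z}$, $0<z\le1$, and the identity, which corresponds to a single object. Every $h\in\mathcal H$ is concave and increasing, with $h(0)=0$ and $h(1)=1$.

A *finite problem* has finitely many *items* $j$ with costs $c_j$, and independent kinds $i$ whose numbers of objects are described by functions $h_i\in\mathcal H$. Each object of kind $i$ is independently assigned to at most one item, and to item $j$ with probability $a_{ij}$. Performing an item finds the objects assigned to it. Write $c(A)$ and $a_i(A)$ for sums over $j\in A$. The probability that the items in $A$ find nothing is

$$W(A)=\prod_i[1-h_i(a_i(A))].$$

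For a list $\sigma$ of distinct items, let $\sigma[t]$ be the set completed within cost $t$. Put $w(\sigma)=\int_0^1W(\sigma[t])\,dt$ and $w^*=\min_\sigma w(\sigma)$. The first lemma shows that an additive error in this truncated risk is harmless.

LEMMA 1. *Let $\rho\ge1$. Suppose that for each $\eta>0$ a randomized polynomial-time algorithm achieves $Ew(\sigma)\le\rho w^*+\eta$ in every finite problem. Then $\kappa(\mathbf p)\le\rho$.*

PROOF. We first show that, given $\mathbf u$, $T$ and a fixed $\eta$, one can find a list $\mathbf s$ of searches of total cost at most $T$ such that, for every sequence $\mathbf s^*$,

$$E\int_0^TV(\mathbf u+\mathbf s[t])\,dt\le\rho\int_0^TV(\mathbf u+\mathbf s^*[t])\,dt+\eta TV(\mathbf u).\tag{2.1}$$

Condition on the failure of $\mathbf u$, take $T$ as the unit of cost, and let $\eta'$ be small. Group the future searches of box $k$ into consecutive batches of $\lceil\eta'/(mc_k)\rceil$ searches. Take the first $\lceil m/\eta'\rceil$ batches of each box as items, and assign each object to the first batch that would detect it.

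If we follow $\mathbf s^*$ but finish each batch as soon as it is begun, no search is delayed by more than $\eta'$. Thus $w^*$ exceeds the truncated conditional risk of $\mathbf s^*$ by at most $\eta'$. Conversely, $a_{ij}$ is nonincreasing along the batches of a box. So any list of items, read as a list of searches, has failure probabilities no greater than $W$. This proves (2.1).

Now normalize so that $\min c_k=1$; then $r^*\ge1$. From any state, cyclic search has conditional risk at most $K=\sum c_k/\min\alpha_{ik}$. Fix a large integer $q$, draw $g$ uniformly from $\{0,\dots,q-1\}$, and put $T_l=q^{ql-g}$ and $\eta=q^{-q-1}$. For $l=0,1,\dots$, apply (2.1) with horizon $T_l$ from the state $\mathbf u_l$ reached so far. Switch to cyclic search as soon as $V(\mathbf u_l)\le1/(qK)$ or $T_{l-1}\ge qK$. There are polynomially many windows.

Let $Z_l$ be the integral on the left of (2.1) in window $l$, or zero if that window is not used. Then $T_{l-1}V(\mathbf u_l)\le Z_{l-1}$. Hence the whole sequence has risk at most $(1+1/q)\sum Z_l+1/q$.

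Put $f(t)=V(\mathbf s^*[t])$, so that $V(\mathbf u_l+\mathbf s^*[t])\le\min\{V(\mathbf u_l),f(t)\}$. Given $g$, we obtain $EZ_0\le\rho\int_0^{T_0}f+1/q$ and

$$EZ_l\le\rho\int_{T_{l-1}/q}^{T_l}f+\frac{\rho+1}{q}\,EZ_{l-1},\qquad l\ge1.$$

On summing, only the intervals $[T_l/q,T_l)$ are counted twice. These are disjoint as $l$ and $g$ vary. Averaging over $g$ therefore gives

$$\Big(1-\frac{\rho+1}q\Big)E\sum Z_l\le\rho\Big(1+\frac1q\Big)r(\mathbf s^*)+\frac1q .$$

Since $q$ and $\mathbf s^*$ are arbitrary, the lemma follows. ∎

Polynomially many binary places suffice in this construction. Each $x_i(\mathbf u)$ is zero or at least the least positive $\pi_{ik}\alpha_{ik}$. Also $h_{\mathbf p}'(x)\le1/x$, and we condition only on events of probability exceeding $1/(qK)$. So the $h_i$ can be evaluated in polynomial time, and the $a_{ij}$ can be rounded down to rationals. This changes $W$ negligibly on sets of initial batches, the only sets used in bounding $w^*$, and never decreases it. The comparisons and linear programs below tolerate exponentially small errors in the $h_i$, and we ignore such errors from now on.

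Let $\delta$ be the reciprocal of a large integer, and let $\Lambda=\log(1/\delta)$. The symbol $o(1)$ denotes a quantity tending to zero with $\delta$, uniformly over finite problems. Call an item *cheap* if $c_j\le\delta^6$, and *dear* otherwise. The function $\Phi(A)=\sum_ih_i(a_i(A))$ is increasing and submodular, and $W\le e^{-\Phi}$.

LEMMA 2. *To obtain $Ew(\sigma)\le\rho w^*+\eta+o(1)$ in all finite problems, it suffices to do so when $\Phi(\{j\})\le\delta^4$ for all cheap $j$ and $\Phi(\{j\})\le\Lambda$ for all $j$.*

PROOF. While some cheap item has $\Phi(\{j\})>\delta^4$, perform it and pass to the posterior problem. Stop also if the probability of failure so far falls below $\delta$. There are at most $\Lambda\delta^{-4}+1$ steps, so the set $A_0$ performed costs $o(1)$. If $W(A_0)<\delta$, the truncated risk is already $o(1)$. Otherwise the posterior problem satisfies the first condition, and its optimum multiplied by $W(A_0)$ is at most $w^*$. So it suffices to solve that problem.

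If $\Phi(\{j\})>\Lambda$, set all $a_{ij}$ to zero and add a new kind, consisting of one object surely assigned to $j$. On sets containing such an item, $W$ changes from less than $\delta$ to zero. On other sets it is unchanged. ∎

Assume these conditions henceforth. Take an optimal list. Delete the items completed after cost 1, and the items following the first at which $\Phi$ exceeds $\Lambda$. Round the completion cost of each remaining item $j$ up to a multiple $t_j$ of $\delta$. Let $S(t)=\{j:t_j\le t\}$ and $S=S(1)$. Let $D(t)$ and $R(t)$ be the dear and cheap parts of $S(t)$. Then

$$c(S(t))\le t,\qquad\Phi(S)\le2\Lambda,\qquad\int_0^1W(S(t))\,dt\le w^*+2\delta.\tag{2.2}$$

Call kind $i$ *heavy* if $h_i(a_i(S))>\delta$, and *light* otherwise. At most $2\Lambda/\delta$ kinds are heavy. Put $B(A)=\sum_{\text{light}}h_i(a_i(A))$. We shall often use the inequality

$$\textstyle\prod u_i-\prod v_i\le\sum(u_i-v_i)^+,\qquad u_i,v_i\in[0,1].\tag{2.3}$$

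Together with $e^{-x}\le1-x+x^2/2$, it gives

$$e^{-B(A)}\le\prod_{\text{light}}[1-h_i(a_i(A))]+\delta\Lambda,\qquad A\subset S.\tag{2.4}$$

Our algorithms are given the heavy kinds, the sets $D(t)$, and nonnegative step functions $\mu_i$ and $b$ satisfying

$$\begin{gathered}(1-\delta)a_i(R(t))\le\mu_i(t)\le a_i(R(t))\quad(i\text{ heavy}),\\ B(D(s)\cup R(t))-\delta\le b(s,t)\le B(D(s)\cup R(t)).\end{gathered}\tag{2.5}$$

This is legitimate because, for fixed $\delta$, there are only polynomially many possibilities. Only the arguments $0,\delta,\dots,1$ matter, and $S$ has at most $\delta^{-6}$ dear items. We may take $b(s,t)$ to be a multiple of $\delta$. We may take $\mu_i(t)$ to be a multiple of $\delta a_{ij}$, where $j$ maximizes $a_{ij}$ over $R(t)$; the multiplier is at most $|R(t)|/\delta$. We try all possibilities and keep the list with the least $w$.

Given $y\in[0,1]^{\text{cheap items}}$, let $A_y=\{j:\xi_j<y_j\}$, where the $\xi_j$ are independent and uniform on $(0,1)$. A *plan* is an increasing family of pairs $(D,y)$, starting from $(\emptyset,0)$, in which each $D$ is a set of dear items. To *round* a plan, list the items so that every $D\cup A_y$ is an initial segment. Put

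$$F(D,y)=\prod_{\text{heavy}}[1-h_i(a_i(D)+a_i\cdot y)]\;\exp\{-EB(D\cup A_y)\}.$$

LEMMA 3. *The list $\sigma$ obtained by rounding a plan satisfies*

$$Ew(\sigma)\le\int_0^1\inf\{F(D,y):(D,y)\text{ in the plan},\ c(D)+c\cdot y\le t\}\,dt+o(1).$$

PROOF. Fix a pair with $c(D)+c\cdot y\le t\le1$. The variance of $c(A_y)$ is at most $\delta^6$. Hence $D\cup A_y\subset\sigma[t+\delta]$ except with probability $\delta^4$. It is therefore enough to prove $EW(D\cup A_y)\le F(D,y)+o(1)$.

Let $g$ be concave and increasing with $g(0)=0$, and let $Z\ge0$ have mean $\mu>0$. Then

$$E[g(\mu)-g(Z)]^+\le g(\mu)E(1-Z/\mu)^+\le g(\mu)\min\{1,(\operatorname{Var}Z)^{1/2}/\mu\}.\tag{2.6}$$

For heavy $i$, take $Z=a_i(A_y)$ and $g(x)=h_i(a_i(D)+x)-h_i(a_i(D))$. If $a$ is the largest $a_{ij}$ over cheap $j$, then $\operatorname{Var}Z\le a\mu$ and $g(a)\le\delta^4$. If $\mu\le a$, then $g(\mu)\le\delta^4$. If $\mu>a$, then $g(\mu)\le g(\mu)^{1/2}\le\delta^2(\mu/a)^{1/2}$. In either case (2.6) is at most $\delta^2$.

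For the light kinds, take $Z=B(D\cup A_y)$ and $g(x)=1-e^{-x}\le x^{1/2}$. Let $Z_j$ be the value of $Z$ when the cheap item $j$ is removed. By submodularity, $0\le Z-Z_j\le\delta^4$ and $\sum_j(Z-Z_j)\le Z$. The Efron–Stein inequality gives $\operatorname{Var}Z\le\sum_jE(Z-Z_j)^2\le\delta^4\mu$. So (2.6) is again at most $\delta^2$.

The light factors of $W$ have product at most $e^{-Z}$. By (2.3), the total error is at most $(2\Lambda/\delta+1)\delta^2=o(1)$. ∎

**3. Distributions having an approximation scheme.** Relative stability enters through the following property, which survives unsuccessful searches.

LEMMA 4. *The distribution $\mathbf p$ is relatively stable if and only if*

$$h_{\mathbf p}(2x)/h_{\mathbf p}(x)\to2\quad\text{as }x\downarrow0.\tag{3.1}$$

*In that case, for each $\eta\in(0,1/8)$ and all sufficiently small $\delta\le\eta^2$,*

$$\lambda h(x)\le(1+\eta)h(\lambda x)\qquad(h\in\mathcal H,\ x\le\delta,\ 1\le\lambda\le\eta^{-2}).\tag{3.2}$$

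PROOF. We use two classical results (Bingham, Goldie and Teugels (1987), Sections 8.8 and 1.7). First, relative stability is equivalent to slow variation of $\sum_{\nu<t}P(N_1>\nu)$. Second, by Karamata's Tauberian theorem, this is equivalent to slow variation at zero of

$$\sum_{\nu\ge0}P(N_1>\nu)(1-x)^\nu=h_{\mathbf p}(x)/x.$$

This function is monotone, so its slow variation is equivalent to (3.1) and implies (3.2) for $h_{\mathbf p}$.

For $h=h_{\mathbf p^z}$, the quotient $h(\lambda x)/(\lambda h(x))$ is the mean of

$$\sum_{k=0}^{\nu-1}(1-\lambda x)^k\Big/\sum_{k=0}^{\nu-1}(1-x)^k$$

under weights proportional to $p_\nu z^\nu[1-(1-x)^\nu]$. This ratio and $z^\nu$ are both nonincreasing in $\nu$. By Chebyshev's covariance inequality, the mean is least at $z=1$. For the identity, (3.2) is trivial. ∎

The next lemma replaces the contribution of a light kind by a minimum of linear functions. Fix a kind and omit its subscript. For $0<\theta\le1$ put $g_\theta(x)=\min\{h(x),xh(\theta)/\theta\}$. Given a power $\theta_0$ of $\frac12$, define

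$$L(y)=\min_{\theta\in\{1,1/2,\dots,\theta_0\}}\Big\{\eta^2h(\theta)+\sum_jy_jg_\theta(a_j)\Big\}.$$

Here $y$ and $A_y$ may involve all the items.

LEMMA 5. *Assume (3.2). If $a(A)\le\delta$, then $h(a(A))\le(1+\eta)L(1_A)$. If $a\cdot y\le\delta$, then*

$$Eh(a(A_y))\ge(1-3\eta)L(y)-h(\theta_0).$$

PROOF. For $x\le\delta$ we have $h(x)\le(1+\eta)[\eta^2h(\theta)+g_\theta(x)]$. Indeed, $h(x)=g_\theta(x)$ when $x\ge\theta$, and otherwise we apply (3.2) with $\lambda=\min\{\theta/x,\eta^{-2}\}$. Since $g_\theta$ is subadditive, the first assertion follows.

For the second, put $q_j=\min\{1,a_j/\theta\}$ and $Q(\theta)=\sum y_jq_j$. We have $Q(1)\le\eta$, and halving $\theta$ at most doubles $Q$. Choose the largest admissible $\theta$ with $Q(\theta)\ge\eta$, or $\theta=\theta_0$ if there is none. Then $Q(\theta)\le2\eta$. For every set $A$,

$$h(a(A))\ge\sum_{j\in A}g_\theta(a_j)\prod_{k\in A\setminus\{j\}}(1-q_k).\tag{3.3}$$

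To see this, suppose first that $a_k\ge\theta$ for some $k\in A$. Then only the term $j=k$ can be nonzero, and it is at most $h(a_k)$. Otherwise the right side is $h(\theta)$ times the probability of exactly one success in independent trials with probabilities $q_j$. This is at most $h(\theta)\min\{1,a(A)/\theta\}\le h(a(A))$.

Put $\ell=\sum y_jg_\theta(a_j)$. Taking expectations in (3.3) gives $Eh(a(A_y))\ge(1-2\eta)\ell$. If $Q(\theta)\ge\eta$, then $\ell\ge\eta h(\theta)$, so $L(y)\le(1+\eta)\ell$. Otherwise $L(y)\le\ell+h(\theta_0)$. ∎

THEOREM 1. *If $\mathbf p$ is relatively stable, then $\mathbf p$ has an approximation scheme.*

PROOF. Fix $\eta$, and take $\delta$ as in Lemma 4. By (3.2), $h(x)\le\frac58h(2x)$ for $x\le\delta$. So $O(\log(n/\delta))$ halvings give a $\theta_0$ with $h_i(\theta_0)\le\delta/n$ for all $i$, where $n$ now counts the kinds of the finite problem.

We seek nondecreasing vectors $y(t)\in[0,1]^{\text{cheap items}}$, for $t=0,\delta,\dots,1$. Let $\bar y(t)$ extend $y(t)$ to the dear items as the indicator of $D(t)$. We require

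$$\begin{gathered}c\cdot\bar y(t)\le t,\qquad a_i\cdot y(t)\ge\mu_i(t)\quad(i\text{ heavy}),\qquad a_i\cdot\bar y(t)\le\delta\quad(i\text{ light}),\\ (1+\eta)\sum_{\text{light}}L_i(\bar y(t))\ge b(t,t).\end{gathered}$$

With an auxiliary variable for each $L_i(\bar y(t))$, this is a linear program of polynomial size. Light kinds have $a_i(S)\le h_i(a_i(S))\le\delta$. Hence, by Lemma 5, $y(t)=1_{R(t)}$ is feasible.

Take any feasible solution. By Lemma 5 and (2.5),

$$EB(D(t)\cup A_{y(t)})\ge(1-4\eta)B(S(t))-2\delta.$$

For heavy $i$, concavity gives $h_i(a_i\cdot\bar y(t))\ge(1-\delta)h_i(a_i(S(t)))$. Also $e^{-(1-4\eta)x}\le e^{-x}+4\eta$ for $x\ge0$. Hence (2.2)–(2.4) yield

$$F(D(t),y(t))\le W(S(t))+4\eta+o(1).$$

By Lemma 3, rounding gives $Ew(\sigma)\le w^*+4\eta+o(1)$. Lemmas 1 and 2 complete the proof. ∎

Only the light kinds were required to satisfy (3.2). If $n$ is bounded, we may declare all the original kinds heavy. The same proof then gives a scheme for every $\mathbf p$, and in particular for the model of Smith and Kimeldorf. The converse that follows therefore needs unboundedly many kinds.

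Our lower bounds use problems with all $\alpha_{ik}=1$. In such problems, if $\kappa(\mathbf p)<\rho$, then $r^*$ can be estimated within a factor $\rho$ in randomized polynomial time. One runs the algorithm many times, deletes repeated searches, and takes the least risk; Markov's inequality makes the error probability exponentially small. We also note that (1.2) implies

$$h_{\mathbf p}(2^{-l})\le2^{-l/2}+P(N_1>2^{l/2})=O(l^{-\beta}).\tag{3.4}$$

THEOREM 2. *Assume (1.2) and (H). If $\mathbf p$ is not relatively stable, then $\kappa(\mathbf p)>1$. When $\limsup_{x\downarrow0}h_{\mathbf p}(2x)/h_{\mathbf p}(x)<2$, hypothesis (H) may be replaced by $\mathrm{NP}\ne\mathrm{RP}$.*

PROOF. Let $\psi=-\log(1-h_{\mathbf p})$, so that $\psi\sim h_{\mathbf p}$ at zero. Since $h_{\mathbf p}(x)/x$ is nonincreasing, the ratio in (3.1) is at most 2, and (3.1) fails along the powers of $\frac12$. So for some $\eta\in(0,1)$ there are infinitely many $x=2^{-l}$ with

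$$\psi(2x)\le(2-\eta)\psi(x).\tag{3.5}$$

For some $\varepsilon_0>0$, it is NP-hard to estimate within $\varepsilon_0v$ the independence number $I$ of a cubic graph on $v$ vertices (Alimonti and Kann (2000)). Fix $x$ satisfying (3.5), put $v_x=1/(3\psi(x))$, and consider a cubic graph with $v\le v_x$. We may assume that $v$ exceeds any fixed constant. Put $M=\lfloor v_x/v\rfloor$ and $\lambda=3M\psi(x)$, so that $1/(2v)\le\lambda\le1/v$.

Make each vertex a box of cost 1. Add a last box of rational cost $K$, where $1+\eta/4\le K\lambda\le1+\eta/3$. For each edge create $M$ kinds, each with probability $x$ at either endpoint and probability $1-2x$ in the last box. By (3.4), this problem has size polynomial in $v_x$.

Every sequence of finite risk searches the last box. Suppose that the $t$th search before it is reached with probability $V_{t-1}$ and then succeeds with probability $q_t$. The expected cost up to and including the last box is

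$$K-\sum_tV_{t-1}(Kq_t-1).\tag{3.6}$$

Searching the remaining vertices afterwards adds at most $2xv\le1$.

Call a search *fresh* if neither its vertex nor any neighbor has been searched before. A fresh search has $q_t=q:=1-e^{-\lambda}$, and $Kq-1\ge\eta/5$ for large $v$. By (3.5), any other search has $q_t\le\lambda(1-\eta/3)<1/K$.

The vertices of the fresh searches form an independent set, and the $s$th of them is reached with probability at most $e^{-\lambda(s-1)}$. So (3.6) is minimized by searching a largest independent set, and its minimum is

$$K-(Kq-1)(1-e^{-\lambda I})/q.$$

This is at most $3v$, and it decreases in $I\in[0,v]$ at rate at least $\eta/(5e)$. An estimate of $r^*$ within a factor $1+\varepsilon$ therefore determines $I$ within $O((\varepsilon v+1)/\eta)$. For a small fixed $\varepsilon$ this is less than $\varepsilon_0v$.

Suppose that $\kappa(\mathbf p)=1$. By fixing $x$ and suitable random bits, we obtain circuits of size polynomial in $v_x$ that handle all cubic graphs with at most $v_x$ vertices. Since $v_x$ is unbounded, this contradicts (H).

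Under the last hypothesis of the theorem, (3.5) holds for all small $x$. Given $v$, we can then compute an $x$ with $v\le v_x=O(v)$. The reduction is uniform, and $\mathrm{NP}=\mathrm{RP}$ follows. ∎

**4. The case of arbitrary $\mathbf p$.** We return to the finite problem, without assuming (3.2). The plan will perform cheap items at a gradually decreasing rate, and will postpone dear items by the factor $\sqrt e$. Put

$$\gamma(t)=\inf_{t'\ge t}\,[t'-c(D(t'))].$$

This function is nondecreasing, and $c(R(t))\le\gamma(t)$ by (2.2).

LEMMA 6. *In randomized polynomial time, with failure probability at most $\delta$, one can construct a step function $x(t)\in[0,1]^{\text{cheap items}}$, $0\le t\le1/\delta$, with the following properties. First,*

$$c\cdot x(t)\le\gamma(t),\qquad a_i\cdot x(t)\ge\mu_i(t)\quad(i\text{ heavy}).\tag{4.1}$$

*Second, if $z(\tau)=\int_0^\tau x(t)\,dt/t$ and $y_j(\tau)=\min\{1,z_j(\tau)\}$, then for all $s$ and $0<\tau\le1/\delta$,*

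$$EB(D(s)\cup A_{y(\tau)})\ge\frac1\tau\int_0^\tau B(D(s)\cup R(t))\,dt-2\delta.\tag{4.2}$$

PROOF. Let $P_t$ contain each cheap $j$ independently with probability $1-e^{-z_j(t)}$. Put

$$G_s(t)=EB(D(s)\cup P_t),\qquad G_{sj}(t)=EB(D(s)\cup P_t\cup\{j\})-G_s(t).$$

We choose $x(t)$ to satisfy (4.1) and

$$\sum_jx_j(t)G_{sj}(t)\ge b(s,t)-G_s(t)-\delta,\qquad s=0,\delta,\dots,1.\tag{4.3}$$

For $t<\delta$, take $x(t)=0$. At any later $t$, whatever the earlier choices, the vector $1_{R(t)}$ satisfies (4.1). By submodularity it also satisfies (4.3), even without the term $-\delta$.

Since $0\le B\le n$ and $z_j'\le1/\delta$, the functions $G_s$ and $G_{sj}$ have polynomially bounded Lipschitz constants. They can be estimated to any inverse-polynomial accuracy by sampling. Take a sufficiently fine grid of polynomial size containing the multiples of $\delta$. At each grid point, solve (4.1) and (4.3) with estimated coefficients and with $\delta/2$ in place of the term $\delta$. Hold the solution until the next grid point. With probability at least $1-\delta$, (4.1) and (4.3) then hold throughout.

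Differentiation gives $tG_s'(t)=\sum_jx_j(t)G_{sj}(t)$ between grid points. Thus

$$(tG_s(t))'\ge B(D(s)\cup R(t))-2\delta.$$

Integrating, and using $y_j\ge1-e^{-z_j}$, we obtain (4.2). ∎

Our plan consists of the pairs $(D(\tau/\sqrt e),y(\tau))$ for $0\le\tau\le1/\delta$. Write $F(\tau)$ for the value of $F$ at such a pair. The cost $c(D)+c\cdot y$ of the pair is at most

$$C(\tau)=c(D(\tau/\sqrt e))+\int_0^\tau\gamma(t)\,dt/t.$$

This function is defined and nondecreasing for all $\tau\ge0$. Put $C(\infty)=\infty$.

To compare the plan with the optimal list, consider the random assignment of objects to items. Define three random times, each infinite if there is no item of the sort described:

- $T_1$ is the least $t_j$ among dear items of $S$ holding an object;
- $T_2$ is the least $t_j$ among cheap items of $S$ holding an object of a heavy kind;
- $T_3$ is the least $t_j$ among cheap items of $S$ holding an object of a light kind.

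Their minimum $T$ satisfies $P(T>t)=W(S(t))$. Let $U$ be uniform on $(0,1)$ and let $X$ be exponential with mean $\frac12$, independent of each other and of the objects. Put

$$\Theta=\min\{\sqrt e\,T_1,\ e^UT_2,\ e^XT_3\}.$$

LEMMA 7. *For $0\le\tau\le1/\delta$, we have $F(\tau)\le(e/2)P(\Theta>\tau)+o(1)$.*

PROOF. The case $\tau=0$ is trivial. Write $D=D(\tau/\sqrt e)$. Since $x\le1$,

$$y(\tau)\ge\int_{\tau/e}^\tau x(t)\,dt/t=Ex(\tau e^{-U}).$$

For heavy $i$, it follows from (4.1), (2.5) and concavity that

$$h_i(a_i(D)+a_i\cdot y(\tau))\ge(1-\delta)\,Eh_i\big(a_i(D\cup R(\tau e^{-U}))\big).$$

For nonnegative increasing functions of $U$, the product of the expectations is at most the expectation of the product. By (2.2) and (2.3), the heavy factor of $F(\tau)$ is therefore at most

$$E\prod_{\text{heavy}}\big[1-h_i\big(a_i(D\cup R(\tau e^{-U}))\big)\big]+o(1).\tag{4.4}$$

For the light factor we use the standard proof of the Pólya–Knopp inequality. Put $\phi(v)=B(D\cup R(\tau v))$. Since $\int_0^1\log v\,dv=-1$ and $e^{-X}$ has density $2v$ on $(0,1)$, Jensen's inequality gives

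$$\exp\Big\{-\int_0^1\phi(v)\,dv\Big\}\le e\int_0^1ve^{-\phi(v)}\,dv=\frac e2\,Ee^{-\phi(e^{-X})}.$$

By (4.2) and (2.4), the light factor is at most

$$\frac e2\,E\prod_{\text{light}}\big[1-h_i\big(a_i(D\cup R(\tau e^{-X}))\big)\big]+o(1).\tag{4.5}$$

The kinds are independent, so the two expectations in (4.4) and (4.5) have product $P(\Theta>\tau)$. ∎

LEMMA 8. *For $a>0$, each of $C(\sqrt e\,a)$, $EC(e^Ua)$ and $EC(e^Xa)$ is at most $2a$.*

PROOF. Write $c(D(a))=(1-v)a$, where $0\le v\le1$. Then $\gamma(t)\le\min\{t,va\}$ for $t\le a$, and $\gamma(t)\le t-(1-v)a$ for $t\ge a$. Integration gives

$$C(\sqrt e\,a)/a\le\sqrt e-\tfrac12+v(\tfrac12-\log v)\le\sqrt e-\tfrac12+1/\sqrt e<2.$$

Next, $\gamma(t)\le t-c(D(t))$ implies

$$C(\tau)\le\tau+\sum_{j\in D(1)}c_j\,\chi(\log(\tau/t_j)),\qquad\chi(u)=1\{u\ge\tfrac12\}-u^+.$$

Since $Ee^U=e-1$ and $Ee^X=2$, it suffices to show that $E\chi(u+U)$ and $E\chi(u+X)$ are nonpositive for every real $u$. For the first,

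$$P(u+U\ge\tfrac12)\le(u+\tfrac12)^+\le E(u+U)^+.$$

The second equals $e^{2u}(e^{-1}-\frac12)$ for $u\le0$, and $\min\{1,e^{2u-1}\}-u-\frac12$ for $u\ge0$. The latter expression is nonpositive at $u=0$ and for $u\ge\frac12$, and it is convex in between. ∎

THEOREM 3. *For every $\mathbf p$, $\kappa(\mathbf p)\le e$.*

PROOF. Condition on the objects, and suppose that $T$ is finite. Then $\Theta$ is at most $\sqrt e\,T$, $e^UT$ or $e^XT$, according to which of the three times attains the minimum. Lemma 8 gives $E[C(\Theta)\mid\text{objects}]\le2T$. Hence

$$E\min\{1,C(\Theta)\}\le2E\min\{1,T\}\le2w^*+4\delta.$$

A finite $T$ is at most 1, so $P(1/\delta<\Theta<\infty)\le P(e^X>1/\delta)=\delta^2$. Consequently,

$$\inf\{P(\Theta>\tau):\tau\le1/\delta,\ C(\tau)\le t\}\le P(C(\Theta)>t)+\delta^2.$$

The failure event in Lemma 6 adds at most $\delta$ to $Ew(\sigma)$. Lemmas 3 and 7 now give

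$$Ew(\sigma)\le\frac e2E\min\{1,C(\Theta)\}+o(1)\le e\,w^*+o(1).$$

Lemmas 1 and 2 complete the proof. ∎

This proof never uses the equality of the distributions of the $N_i$. It applies equally when each kind has its own distribution, with its generating function supplied as a subroutine.

To show that $e$ cannot be lowered, we use a theorem of Feige (1998), in the form employed by Feige, Lovász and Tetali (2004). Fix $\eta>0$. Given a family of subsets of a finite set $\Omega$, each of size $|\Omega|/d$, it is NP-hard to distinguish between the following cases:

(i) some $d$ of the sets partition $\Omega$;

(ii) for every $\ell$, any $\ell$ of the sets cover at most a fraction $1-(1-1/d)^\ell+\eta$ of $\Omega$.

The result is usually stated for $\ell$ up to an arbitrary constant multiple of $d$; beyond $d\log(1/\eta)$ the bound is trivial. Since bounded $d$ can be handled by enumeration, we may assume that $d$ is large and replace the bound in (ii) by $1-e^{-\ell/d}+2\eta$.

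THEOREM 4. *Assume (1.2) and $\mathrm{NP}\ne\mathrm{RP}$. If $P(N_1>t)$ is slowly varying, then $\kappa(\mathbf p)=e$.*

PROOF. Write $h=h_{\mathbf p}$. Karamata's theorem gives $h(x)\sim P(N_1>1/x)$, so $h(2x)/h(x)\to1$. Fix a small $\Delta>0$, then a large multiple $H$ of $\Delta$, and then a sufficiently small $\eta$.

Take a family of $f$ sets as above. Let $x$ be the largest power of $\frac12$ with $h(x)\le\eta\Delta/(f|\Omega|)$, and put $M=\lceil\Delta/(|\Omega|h(x))\rceil$. By (3.4) and $h(2x)\le2h(x)$, both $\log(1/x)$ and $M$ are polynomially bounded. Moreover,

$$\Delta\le M|\Omega|h(x)\le(1+\eta)\Delta,\qquad fx\le fh(x)\le\eta.$$

For large instances, $h(2x)\le(1+\eta)h(x)$. Concavity then gives

$$-\log[1-h(\nu x)]\le(1+\eta\nu)h(x)/(1-\eta),\qquad\nu=1,\dots,f.\tag{4.6}$$

Make copies $g=0,1,\dots,H/\Delta-1$ of the family. In copy $g$, each set is a box of cost $\Delta e^{g\Delta}/d$. Each point of that copy gives rise to $M$ kinds, with probability $x$ in each box containing the point. All remaining probability goes to one last box of cost $e^H$. Rounding the costs to rationals has an arbitrarily small effect.

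In case (i), search the partitions in copies $0,1,\dots$, then the last box, and then all other boxes. Copy $g$ is reached with probability at most $e^{-g\Delta}$, so it contributes at most $\Delta$ to the risk. The last box contributes at most 1. There are at least $f$ kinds, so the other boxes contribute at most $\eta^ffHe^H\le1$. Thus $r^*\le H+2$.

In case (ii), consider any sequence and any $t\in[1,e^H)$. The last box has not been completed within cost $t$. Suppose that $y_gd$ boxes of copy $g$ have been searched. Then $\sum_g\Delta e^{g\Delta}y_g\le t$, and in particular $y_g\le e^H/\Delta$. A point of copy $g$ lies on average in $y_g$ searched boxes. So, for small $\eta$, (4.6) and (ii) imply

$$-\log V\le\Delta+\sum_g\Delta(1-e^{-y_g})\le\Delta+1+\sum_g\Delta\,\phi(e^{g\Delta}/t),$$

where $\phi(u)=\max_{y\ge0}(1-e^{-y}-uy)$. This function is nonincreasing. It equals $1-u+u\log u$ for $u\le1$ and vanishes for $u\ge1$. Comparing the sum with an integral gives

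$$-\log V\le2\Delta+1+\int_{1/t}^1\phi(u)\,\frac{du}u=2\Delta-1+\log t+\frac{2+\log t}t.$$

Therefore

$$r^*\ge e^{1-2\Delta}\int_1^{e^H}\Big(1-\frac{2+\log t}t\Big)\frac{dt}t\ge e^{1-2\Delta}(H-3).$$

The ratio $e^{1-2\Delta}(H-3)/(H+2)$ can be made arbitrarily close to $e$. If $\kappa(\mathbf p)<e$, the two cases could be distinguished in randomized polynomial time, which would imply $\mathrm{NP}=\mathrm{RP}$. Theorem 3 supplies the reverse inequality. ∎

EXAMPLE 1. If $p_\nu=1/(\nu(\nu+1))$, then $h_{\mathbf p}(x)=x\log(1/x)/(1-x)$. The mean is infinite, but (3.1) holds and $\kappa(\mathbf p)=1$. Now assume $\mathrm{NP}\ne\mathrm{RP}$. For rational $a\in(0,1)$, the Sibuya distribution with $h_{\mathbf p}(x)=x^a$ has $1<\kappa(\mathbf p)\le e$. The uniform mixture of the Sibuya distributions over $0<a<1$ has $h_{\mathbf p}(x)=(1-x)/\log(1/x)$ and $P(N_1>t)\sim1/\log t$. For this mixture $\kappa(\mathbf p)=e$.

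We have not determined the value of $\kappa(\mathbf p)$ in the intermediate cases, even for $h_{\mathbf p}(x)=x^{1/2}$.
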